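# A minimum time game with constrained dynamics and the limits of its explicit solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Atar and Dupuis characterized the value of a minimum time game with Skorokhod dynamics by viscosity inequalities. We ask when this characterization can be replaced by a formula, assuming their conditions on the reflection matrix and that the value is finite. If the matrix has no positive off-diagonal entry, the value is convex and is given by a finite dimensional maximization. The main result is a converse. Take any rational matrix that meets their conditions and has such an entry, and place five copies of it side by side with isolated queues. The resulting networks carry one player problems, with finitely many rational velocities, in which it is undecidable whether a given rational state can be emptied in unit time. They carry others whose value is Lipschitz continuous but is not locally a difference of convex functions. For a family of triangular matrices with a single, arbitrarily small, positive off-diagonal entry, approximating the value in dimension $d$ within a factor $2^d$ is PSPACE-hard.

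## 1 Introduction and motivation

Atar and Dupuis [3] proposed a differential game as a model for the robust control of queueing networks. The state is the vector of queue lengths, which a *Skorokhod Problem* keeps in the orthant. One player switches among finitely many modes and tries to empty the network quickly. The other picks a velocity from a convex set determined by the mode. Assuming that the value is finite and Lipschitz continuous, Theorem 4.3 of [3] characterizes it among radially linear functions by a set of viscosity inequalities. One of the reasons given in [3] for the choice of model is the prospect of explicit solutions.

There are good grounds for this hope. The velocities do not depend on the state, the domain is convex, the target is a point, and the Skorokhod Map is Lipschitz continuous. Dupuis [10] later found an explicit formula for a class of such games arising from service and routing control. One might expect that the hypotheses of [3] always lead to some finite formula, and that polyhedral data always give a piecewise linear value. The goal of this paper is to show that this is false, and to locate the point at which it fails.

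The dividing line is a sign condition. A reflection matrix is of *Harrison–Reiman type* [14] if it has no positive off-diagonal entry. A positive entry means that idleness at one server slows the emptying of another queue, as when a service at one station cancels work at a second. The conditions of [3] allow such entries. For matrices of Harrison–Reiman type a finite value is always given by a formula, and this formula is a linear program when each mode has a single velocity.

Now take any other rational matrix allowed by [3], and form a network from five noninteracting copies of it and some isolated queues. This operation preserves the conditions of [3], and it also preserves the sign condition. On the networks so obtained we construct problems with finite, Lipschitz continuous values and with one rational velocity per mode, so that the second player has no role. In the first, the value along a line segment exceeds a constant by an amount comparable to the distance to a Cantor set. In the second, no algorithm can decide from the initial state whether the value is at most one. For a third family, computing the value to a precision specified in binary is PSPACE-hard. We also exhibit triangular matrices in which changing the sign of one arbitrarily small entry turns a linear program into a problem that is PSPACE-hard to approximate within an exponential factor.

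The mechanism is simple. Suppose that serving queue $i$ removes work from queue $j$, and that queue $j$ is empty. Then an attempt to serve $i$ forces a costly push on $j$, unless $i$ is empty as well. Thus a controller that has no time to lose may use certain modes only when queue $i$ is empty. This is a test for zero, and five such tests suffice for general computation. The main work is to bound from below the time lost by a controller that does not respect the tests.

The closest earlier lower bound known to us is due to Gamarnik and Katz [13]. They show that it is undecidable whether an uncontrolled reflected path is attracted to the origin from a given state. Their matrices are only required to be completely-$\mathcal S$, and the simulated machine is written into the matrix. Here the Skorokhod Map is Lipschitz continuous, the nontrivial part of the matrix is fixed in advance, and every state can be emptied. For switched systems with constant velocities and no reflection, reachability is decidable in polynomial time in open convex polyhedra [1], and undecidable in nonconvex polyhedral sets [15]. Passing mass from one group of coordinates to the next, as we do, is in the spirit of [15]. Zero tests on continuous counters are a known source of undecidability [6], and the compression of an unbounded computation into bounded time appears in [7].

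The paper is organized as follows. Section 2 defines the game and gives the positive results. These are close to results of [2, 8, 10], and are proved here so that both sides of the dichotomy rest on the same hypotheses. Section 3 introduces a class of recursions, and Section 4 shows that a minimum time problem can simulate any of them, with a linear error bound. Section 5 states the main theorem and proves it by three examples.

## 2 Formulation of the Game and an Explicit Solution

Let $R$ be a $d\times d$ matrix with unit diagonal and columns $\gamma_1,\dots,\gamma_d$. Let $\psi:[0,\infty)\to\mathbb R^d$ be continuous, with $\psi(0)\in\mathbb R^d_+$. The pair $(\phi,\eta)$ solves the Skorokhod Problem for $\psi$ if
$$\phi=\psi+R\eta\in\mathbb R^d_+,$$
each $\eta_i$ is continuous and nondecreasing, $\eta(0)=0$, and $\int\phi_i\,d\eta_i=0$. We call $R$ *admissible* if it satisfies the following condition, which collects Conditions 2.2, 2.3 and 3.1 of [3].

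**Condition 2.1**

1. *There is a compact, convex, symmetric set $B$ with $0\in B^\circ$ such that $\langle\gamma_i,n\rangle=0$ whenever $n$ is an outward normal at a point $z\in\partial B$ with $|z_i|\le1$.*
2. *$R$ is invertible.*
3. *For every principal submatrix $R'$ there is $a\ge0$ such that all entries of $R'a$ are positive.*

We use the following facts from [11, 12]. If $R$ is admissible, then the Skorokhod Problem has a unique solution, with $\phi$ denoted by $\Gamma(\psi)$, and there is $K<\infty$ such that for all $T$
$$\sup_{t\le T}\|\Gamma(\psi)(t)-\Gamma(\psi')(t)\|\le K\sup_{t\le T}\|\psi(t)-\psi'(t)\|.\tag{2.1}$$
A sufficient condition for admissibility is that the entrywise absolute value of $I-R$ have spectral radius less than one. In particular, triangular matrices are admissible. Direct sums of admissible matrices are admissible, as one sees by taking products of the sets $B$.

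Let $C_1,\dots,C_J\subset\mathbb R^d$ be nonempty, compact and convex. A *control* is a measurable map $k:[0,\infty)\to\{1,\dots,J\}$. A *strategy* is a nonanticipating map $\nu$ from controls to measurable velocities, with $\nu[k](t)\in C_{k(t)}$ a.e. For $x\in\mathbb R^d_+$ let
$$\phi\doteq\Gamma\Big(x+\int_0^\cdot\nu[k]\Big),\qquad\sigma\doteq\inf\{t:\phi(t)=0\},\qquad V(x)\doteq\sup_\nu\inf_k\sigma .$$
This is the game of [3, Section 4] under Condition 4.1 of that paper, with the infinite cost read as a constraint on the velocity. Rescaling time shows that $V(\alpha x)=\alpha V(x)$ for $\alpha>0$. When each $C_j$ is a single point $\beta_j$, as in Example 1 of [3], we speak of a *control problem*.

Define
$$h(p)\doteq\min_j\max_{\beta\in C_j}\langle p,\beta\rangle,\qquad P\doteq\{p:\langle p,\gamma_i\rangle\ge0\text{ for all }i\},\qquad\mathcal C\doteq\{-Ra:a\ge0\}.$$
The Hamiltonian of [3] is $1+h$. The candidate for an explicit solution is
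$$\bar V(x)\doteq\sup\{\langle p,x\rangle:p\in P,\ h(p)\ge-1\}.\tag{2.2}$$

The first lemma is Blackwell's approachability argument [5].

**Lemma 2.1** *Let $S$ be nonempty, closed and convex, with $h(p)\le\sup_{v\in S}\langle p,v\rangle$ for all $p$. Given a strategy $\nu$ and $T,\varepsilon>0$, there are a control $k$ and a continuous piecewise linear $\bar\psi$, with $\bar\psi(0)=0$ and slopes in $S$, such that $\|\int_0^t\nu[k]-\bar\psi(t)\|\le\varepsilon$ for $t\le T$.*

**Proof** Let $b$ bound the norm on $\cup_jC_j$, fix $v_0\in S$, and set $c\doteq3b+\|v_0\|$. If $\pi$ is the nearest point projection onto $S$, then $\|\beta-\pi(a)\|\le c$ whenever $\|a\|,\|\beta\|\le b$.

Divide $[0,T]$ into $n$ equal blocks and each block into $n$ equal steps. The control is constant on each step, and arbitrary on the first step of a block. Let $a_l$ be the mean of $\nu[k]$ over the first $l$ steps of the block, and let $p\doteq a_l-\pi(a_l)$. Since $\sup_{v\in S}\langle p,v\rangle=\langle p,\pi(a_l)\rangle$, there is $j$ with $\langle p,\beta-\pi(a_l)\rangle\le0$ for all $\beta\in C_j$. Use this $j$ on the next step. The mean velocity $\beta$ over that step lies in $C_j$, and so
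$$(l+1)^2\operatorname{dist}(a_{l+1},S)^2\le\|lp+\beta-\pi(a_l)\|^2\le l^2\operatorname{dist}(a_l,S)^2+c^2 .$$
Hence $\operatorname{dist}(a_n,S)\le cn^{-1/2}$. Give $\bar\psi$ the slope $\pi(a_n)$ on the block. The error is at most $cT(n^{-1/2}+n^{-1})$, which is below $\varepsilon$ for large $n$. ∎

The next theorem shows that the Lipschitz hypothesis in [3, Theorem 4.3] follows from finiteness. The role of the cone $\mathcal C$ in stability was found in [8], and the multiplication by $1+ct$ in the proof is a device from [2].

**Theorem 2.2** *Let $R$ be admissible. Then $V\ge\bar V$. The value is finite on all of $\mathbb R^d_+$ if and only if $h<0$ on $P\setminus\{0\}$, and in that case it is Lipschitz continuous.*

**Proof** Let $p\in P$ satisfy $h(p)\ge-1$. Choose $\beta_j\in C_j$ with $\langle p,\beta_j\rangle\ge-1$, and let $\nu[k](t)\doteq\beta_{k(t)}$. Then $\langle p,\phi(t)\rangle\ge\langle p,x\rangle-t$, so that $\sigma\ge\langle p,x\rangle$. Thus $V\ge\bar V$. By part 3 of Condition 2.1 there is $a$ such that $a$ and $Ra$ both have positive entries. If $h(p)\ge0$ for some $p\in P\setminus\{0\}$, then all positive multiples of $p$ are allowed in (2.2), and $V(Ra)=\infty$.

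Now suppose that $h<0$ on $P\setminus\{0\}$, and let $\mathbf 1\doteq(1,\dots,1)$. By compactness there is $\delta>0$ with $h(p)\le-\delta\langle p,R\mathbf 1\rangle$ on $P$. The support function of $\mathcal C$ is zero on $P$ and infinite elsewhere, so Lemma 2.1 applies to $S\doteq-\delta R\mathbf 1+\mathcal C$. Since $R$ is invertible, all points within some distance $\delta'>0$ of $S$ belong to $\mathcal C$.

Fix $x\neq0$, take $\bar\psi$ from the lemma, and let $(\bar\phi,\bar\eta)$ solve the Skorokhod Problem for $x+\bar\psi$. A path that starts at $0$ and has derivative in $\mathcal C$ is mapped to $0$ by $\Gamma$. Hence $\|\bar\phi\|\le K\|x\|$ by (2.1). For $c\doteq\delta'/(K\|x\|)$ we have
$$(1+ct)\bar\phi(t)=x+\int_0^t\big[c\bar\phi(s)+(1+cs)\dot{\bar\psi}(s)\big]ds+R\int_0^t(1+cs)\,d\bar\eta(s).$$
This is again a solution of a Skorokhod Problem, and the first integrand lies in $\mathcal C$. Therefore $(1+ct)\|\bar\phi(t)\|\le K\|x\|$. With $T=4K^2\|x\|/\delta'$ and $\varepsilon=\|x\|/(4K)$, the control of the lemma gives $\|\phi(T)\|\le\|x\|/2$.

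Once a control has been fixed up to some time, $\nu$ acts on its continuations as a strategy. We may therefore repeat the construction, and the origin is reached within time $K'\|x\|$, where $K'\doteq8K^2/\delta'$.

Finally, fix $\nu$ and a control that takes $y$ to the origin by time $V(y)+\varepsilon$. By (2.1), the same control brings $x$ to within $K\|x-y\|$ of the origin. Continuing as above and letting $\varepsilon\downarrow0$ gives $V(x)\le V(y)+K'K\|x-y\|$. ∎

The following is a version, for the data of [3], of the explicit solution in [10].

**Theorem 2.3** *Let $R$ be admissible with no positive off-diagonal entry, and let $V$ be finite. Then $V=\bar V$, and in particular $V$ is convex. If $R$ is rational and the $C_j$ are rational polytopes, then $V$ is the maximum of a finite, computable list of rational linear functions. For a control problem, $V(x)$ is the value of a linear program with $d$ variables and $d+J$ constraints.*

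**Proof** The sign condition and part 3 of Condition 2.1 make $R$ a nonsingular M-matrix, so $R^{-1}\ge0$ [4, Chapter 6]. Let $T>\bar V(x)$. For $p\in P\setminus\{0\}$ the vector $p/|h(p)|$ is allowed in (2.2), whence $h(p)\le-\langle p,x\rangle/T$. Thus Lemma 2.1 applies to $S\doteq-x/T+\mathcal C$. It produces a path
$$\psi(t)\doteq x+\bar\psi(t)=(1-t/T)x-Ra(t),$$
with $a$ nondecreasing and $a(0)=0$. Let $(\bar\phi,\bar\eta)$ solve the Skorokhod Problem for $\psi$, and write $R=I-Q$ with $Q\ge0$. The one dimensional reflection formula and the inequality $\psi+Ra\ge0$ give, for $t\le T$,
$$\bar\eta_i(t)=\sup_{s\le t}\big((Q\bar\eta)_i(s)-\psi_i(s)\big)^+,\qquad a_i(t)\ge\sup_{s\le t}\big((Qa)_i(s)-\psi_i(s)\big)^+ .$$
Hence $\zeta_i\doteq\sup_{t\le T}(\bar\eta_i(t)-a_i(t))^+$ satisfies $\zeta\le Q\zeta$. Multiplying $R\zeta\le0$ by $R^{-1}$ shows that $\bar\eta\le a$. On the other hand, $\bar\eta(T)-a(T)=R^{-1}\bar\phi(T)\ge0$. It follows that $\bar\phi(T)=0$, and so $V(x)\le T+K'K\varepsilon$. This proves $V=\bar V$.

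For polytopes, $h(p)\ge-1$ means that each $C_j$ has a vertex $\beta$ with $\langle p,\beta\rangle\ge-1$. The set in (2.2) is then a finite union of polyhedra, and it is bounded because $h<0$ on $P\setminus\{0\}$. Their vertices give the list. For a control problem there is only one polyhedron. ∎

## 3 Recursions and Flows

In this section we describe the objects to be simulated. From now on $|\cdot|$ is the $\ell^1$ norm, and distances are measured in this norm. For a vector $y$, let $\mu(y)$ be the sum of its entries and $y^-$ its negative part.

A *recursion* consists of an integer $m\ge1$, a rational $\rho\in[1/2,1)$, and two finite nonempty sets $D_1,D_2$ of pairs $(a,b)$ of rational probability vectors in $\mathbb R^m$. Let $\mathcal K_i\subset\mathbb R^{2m}$ be the convex cone generated by the vectors $(a,\rho b)$ with $(a,b)\in D_i$, and let $\mathcal K\doteq\mathcal K_1\cup\mathcal K_2$. The set $\mathcal K$ is closed, and $(z,z')\in\mathcal K$ implies $|z'|=\rho|z|$.

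An *orbit* of $z$ is an infinite sequence $z_0=z,z_1,\dots$ with $(z_l,z_{l+1})\in\mathcal K$ for all $l$. An *$\varepsilon$-chain* from $z$ is a finite sequence $z_0=z,\dots,z_n$ in $\mathbb R^m$ with
$$\operatorname{dist}\big((z_l,z_{l+1}),\mathcal K\big)\le\varepsilon\quad(l<n),\qquad|z_n|\le\varepsilon .$$
The *defect* $\Delta(z)$ is the infimum of those $\varepsilon$ for which such a chain exists.

**Lemma 3.1** *If $\Delta(z)=0$, then $z$ has an orbit.*

**Proof** Extend an $\varepsilon$-chain by zeros. All consecutive pairs remain within $\varepsilon$ of $\mathcal K$, and so $|z_l|\le|z|+l\varepsilon$. As $\varepsilon\to0$, a diagonal subsequence converges termwise to an orbit. ∎

To run a recursion in continuous time we use the directed graph with vertices $0,1,2,3$ and edge set
$$G\doteq\{(0,1),(0,2),(1,3),(2,3),(3,0)\}.$$
Any two vertices are joined by at most one edge, and at most three edges meet at a vertex. A walk from $0$ returns to $0$ at every third step. The *generators* of the edge $(0,i)$ are the pairs $(a,\rho b)$ with $(a,b)\in D_i$. The generators of the other three edges are the pairs $(e_l,e_l)$, where $e_l$ is a coordinate vector of $\mathbb R^m$. Let $\mathcal K_g$ be the cone spanned by the generators of $g\in G$.

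A *flow* on $[0,\sigma]$ is a family of continuous functions $(A_g,B_g):[0,\sigma]\to\mathbb R^{2m}$, $g\in G$, that vanish at $0$ and have increments in $\mathcal K_g$. Given a probability vector $z$, the *content* of vertex $q$ is
$$y_q(t)\doteq1_{\{q=0\}}z+\sum_{g\text{ into }q}B_g(t)-\sum_{g\text{ out of }q}A_g(t).$$
The next lemma says that if an edge can be used only when the two vertices off that edge are nearly empty, then the contents can be removed only by following an approximate orbit.

**Lemma 3.2** *Let $\theta>0$, and suppose that a flow has the following properties.*

1. *$|y_q^-(t)|\le\theta$ for all $q$ and $t$.*
2. *If $q$ is not an endpoint of $g$, then $(A_g,B_g)$ is constant on every interval on which $\mu(y_q)>\theta$.*
3. *$\mu(y_q(\sigma))\le\theta$ for all $q$.*

*Then $\Delta(z)\le90\theta$.*

**Proof** Call $q$ *heavy* at time $t$ if $\mu(y_q(t))>\theta$. By property 1, $\mu(y_q)\ge-\theta$ and $|y_q|\le\mu(y_q)+2\theta$. In particular $|y_q|\le3\theta$ when $q$ is not heavy.

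Suppose that at time $t$ no vertex other than $q$ is heavy, and that $|y_q(t)|>30\theta$. Then $\mu(y_q(t))>28\theta$. Let $t'\in(t,\sigma]$ be the first time at which $\mu(y_q)=\theta$. By property 2, only the edges that meet $q$ carry flow during $[t,t']$.

Consider a vertex $r\ne q$. If $r$ is not heavy at $t'$, then $\mu(y_r)$ changes by at most $2\theta$ between $t$ and $t'$. Since $\rho\ge1/2$, the increments of $A_g$ and $B_g$ on an edge joining $q$ and $r$ then have norm at most $4\theta$. If $r$ is heavy at $t'$, then $\mu(y_r)$ has increased, so $(q,r)$ is an edge.

We claim that exactly one vertex is heavy at $t'$. If there were none, we would have $|y_q(t)|\le3\theta+3\cdot4\theta$, which is false. Suppose there were two, $r$ and $r'$. Let $s$ and $s'$ be the last times in $[t,t']$ at which they are not heavy, labeled so that $s\le s'$. Since $r$ is heavy on $(s,t']$, the edge $(q,r')$ carries nothing on that interval. Hence $\mu(y_{r'}(t'))=\mu(y_{r'}(s'))\le\theta$, a contradiction.

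Let $r$ be the heavy vertex, let $g\doteq(q,r)$, and let $(A,B)\in\mathcal K_g$ be the increment of $(A_g,B_g)$ over $[t,t']$. Then $|y_q(t)-A|\le3\theta+2\cdot4\theta$ and $|y_r(t')-B|=|y_r(t)|\le3\theta$. Therefore
$$\operatorname{dist}\big((y_q(t),y_r(t')),\mathcal K_g\big)\le14\theta .$$
If $|y_r(t')|>30\theta$, the argument can be repeated from $(t',r)$.

Start from $t=0$ and $q=0$, and stop as soon as the current content has norm at most $30\theta$. This happens after finitely many stages, since the contents are uniformly continuous and each stage changes one of them by more than $27\theta$. We obtain a walk from $0$ and corresponding contents $v_0=z,v_1,\dots,v_n$, with $|v_n|\le30\theta$.

Prolong the walk until its length is a multiple of three, taking the additional $v_l$ to be zero. Each pair $(v_l,v_{l+1})$ is within $30\theta$ of the cone of its edge. Thus $(v_{3l},v_{3l+1})$ is within $30\theta$ of $\mathcal K$, and $|v_{3l+1}-v_{3l+3}|\le60\theta$. Consequently $v_0,v_3,v_6,\dots$ is a $90\theta$-chain. ∎

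## 4 Simulation of a Recursion by a Control Problem

We now show that positive entries of the reflection matrix can be used to enforce property 2 of Lemma 3.2. Fix a matrix $R_0$ that satisfies the following condition.

**Condition 4.1** *$R_0$ is rational and admissible. There are disjoint sets of indices $G$ and $M$ such that $G$ has five elements, the principal submatrix indexed by $G$ is the identity, and*
$$\alpha_g\doteq\sum_{i\in M}(\gamma_g)_i>0\qquad\text{for all }g\in G .$$

We identify the five indices with the five edges of Section 3. A special case, for rational $\varepsilon>0$, is that in which $G\cup M$ contains all the indices and
$$\gamma_g=e_g+\varepsilon e_{i(g)}\ \text{ with }i(g)\in M\quad(g\in G),\qquad\gamma_i=e_i\quad(i\in M).\tag{4.1}$$

**Theorem 4.1** *Assume Condition 4.1. There are rational constants $T_0\ge0$ and $c>0$, depending only on $R_0$, with the following property. Given a recursion and a rational $T>T_0$, one can construct in polynomial time a control problem with reflection matrix $R_0\oplus I_{4m+2}$ and rational velocities, and an injective rational affine map $z\mapsto x(z)$ from the probability vectors of $\mathbb R^m$ into the interior of the orthant, such that*

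1. *$V$ is finite and Lipschitz continuous,*
2. *$V(x(z))\ge T+c\Delta(z)$ for every probability vector $z$,*
3. *$V(x(z))=T$ if $z$ has an orbit.*

*If $R_0$ has the form (4.1), one can take $T_0=0$.*

**Proof** Let $R\doteq R_0\oplus I_{4m+2}$. Label the new coordinates $o$, $f$, and $(q,l)$ for $0\le q\le3$ and $1\le l\le m$. The coordinates $(q,l)$ will hold the contents of the vertices. Coordinate $f$ will keep track of time, and $o$ will measure an offset that moves the initial state into the interior.

*The construction.* For $y=(y_0,\dots,y_3)\in(\mathbb R^m)^4$, let $\ell_g(y)$ be the sum of $\mu(y_q)$ over the two vertices that are not endpoints of $g$. Define $\Lambda y$ by
$$(\Lambda y)_{(q,l)}\doteq(y_q)_l,\qquad(\Lambda y)_g\doteq\ell_g(y)\quad(g\in G),$$
with all other coordinates zero. Let $\iota_qa\in(\mathbb R^m)^4$ have $a$ in position $q$ and zero elsewhere. The offset $w$ is defined by
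$$w_f\doteq0,\qquad w_{(q,l)}\doteq\frac1{4m},\qquad w_g\doteq w_*\doteq2+\frac{\#M}{\min_{g'}\alpha_{g'}}\quad(g\in G),$$
with all other coordinates equal to $1$.

Since $R_0$ is invertible, we can fix a rational $p^0$, depending only on $R_0$, such that $p\doteq(p^0,1,\dots,1)$ satisfies
$$\langle p,\gamma_g\rangle=0\quad(g\in G),\qquad\langle p,\gamma_i\rangle\ge1\quad(i\notin G).\tag{4.2}$$
Let
$$T_0\doteq2\max\{\langle p,sw+\Lambda y\rangle:0\le s\le1,\ y\ge0,\ |y|\le1\}.$$
This number does not depend on $m$. In the case (4.1), take $p^0$ equal to $-(1+\varepsilon)$ on $G$ and to $1+1/\varepsilon$ on $M$. Every vertex lies off at least two edges, so $\langle p,\Lambda y\rangle\le0$ for $y\ge0$. Moreover
$$\langle p,w\rangle=2+(1+\varepsilon)\big(\#M/\varepsilon-5w_*\big)<0 .$$
Thus $T_0=0$ in this case.

Set $\kappa\doteq8/((1-\rho)T)$, and let $v$ range over the vectors
$$0,\qquad-\kappa w,\qquad\kappa\big[\Lambda(\iota_rb-\iota_qa)-\gamma_g\big],\tag{4.3}$$
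where $g=(q,r)\in G$ and $(a,b)$ is a generator of $g$. For each such $v$ there is a mode with velocity
$$\beta\doteq v-(1+\langle p,v\rangle)e_f ,$$
so that $\langle p,\beta\rangle=-1$. There is one further mode, with velocity
$$\beta_*\doteq-\frac{R\mathbf 1}{2\langle p,R\mathbf 1\rangle+|R\mathbf 1|}.$$
Note that $\langle p,\beta_*\rangle\ge-1/2$ and $|\beta_*|\le1$. Finally, let
$$x(z)\doteq w+\Lambda\iota_0z+\big(T-\langle p,w+\Lambda\iota_0z\rangle\big)e_f .$$
All coordinates of $x(z)$ are positive, and $\langle p,x(z)\rangle=T$. Since $\beta_*$ has negative inner product with every element of $P\setminus\{0\}$, assertion 1 follows from Theorem 2.2.

*The upper bound.* Let $z_0,z_1,\dots$ be an orbit of $z$. First use the mode $-\kappa w$ for time $1/\kappa$. Then do the following for $n=0,1,\dots$. Choose $i$ with $(z_n,z_{n+1})\in\mathcal K_i$, and write this pair as a nonnegative combination of the generators of $(0,i)$. Use the mode of each generator for a time equal to its coefficient divided by $\kappa$. This replaces the content $z_n$ at vertex $0$ by the content $z_{n+1}$ at vertex $i$, in time $\rho^n/\kappa$. In the same way, carry $z_{n+1}$ along $(i,3)$ and then along $(3,0)$. The total time used is at most
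$$\frac1\kappa\Big(1+\frac3{1-\rho}\Big)\le\frac T2,$$
and the contents tend to zero. After that, use the mode $v=0$ until time $T$.

Let $\eta_g$ increase at rate $\kappa$ while a mode of the edge $g$ is in use, and let there be no other pushing. This cancels the terms $-\kappa\gamma_g$ in (4.3). Apart from coordinate $f$, the resulting path is $sw+\Lambda y$, where $0\le s\le1$, $y\ge0$ and $|y|\le1$. While $g$ is in use, $s=0$ and $y$ is supported on the endpoints of $g$, so coordinate $g$ is zero. By (4.2), coordinate $f$ equals
$$T-t-\langle p,sw+\Lambda y\rangle .$$
This is positive for $t\le T/2$ because $T>T_0$, and it equals $T-t$ afterwards. Hence the path is the solution of the Skorokhod Problem on $[0,T]$. It vanishes at $T$, and so $V(x(z))\le T$. Assertion 3 will therefore follow from assertion 2.

*The lower bound.* Consider any control with $\sigma<\infty$, and let $\tau(t)$ be the time spent in mode $\beta_*$ up to $t$. By (4.2),
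$$0=\langle p,\phi(\sigma)\rangle\ge T-\sigma+\tfrac12\tau(\sigma)+\sum_{i\notin G}\eta_i(\sigma).\tag{4.4}$$
In particular $\sigma\ge T$. Fix any $\omega>\sigma-T$. It suffices to prove $\Delta(z)\le C\omega$. Here and below, $C$ denotes a constant that depends only on $R_0$ and may change from line to line.

Let $s(t)$ be $1$ minus $\kappa$ times the time spent in the mode $-\kappa w$. Define a flow by letting $(A_g,B_g)$ have derivative $\kappa(a,b)$ while the mode of the generator $(a,b)$ of $g$ is in use, and derivative zero otherwise. Let $y$ be its contents, and put
$$U_g\doteq|A_g|,\qquad\delta_g\doteq\eta_g-U_g .$$
In every coordinate except $f$ we have, on $[0,\sigma]$,
$$\phi=sw+\Lambda y+\sum_{g\in G}\delta_g\gamma_g+\xi,\qquad\xi\doteq\tau\beta_*+\sum_{i\notin G}\eta_i\gamma_i ,\tag{4.5}$$
and $|\xi|\le C\omega$ by (4.4). The main step is to show that $\delta_g$ is also of order $\omega$.

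Since $\phi\ge0$ and $\phi(\sigma)=0$, coordinates $o$ and $(q,l)$ of (4.5) give
$$s\ge-C\omega,\qquad|y^-|\le s^++C\omega,\qquad|s(\sigma)|+|y(\sigma)|\le C\omega.\tag{4.6}$$
By Condition 4.1, coordinate $g$ reads
$$\phi_g=\chi_g-U_g+\eta_g,\qquad\chi_g\doteq w_*s+\ell_g(y)+\xi_g\ge(w_*-1)s^+-C\omega.\tag{4.7}$$
The function $U_g$ is nondecreasing, so the one dimensional reflection formula yields
$$\eta_g(t)=\sup_{t'\le t}\big(U_g(t')-\chi_g(t')\big)^+\le U_g(t)+C\omega .$$
Thus $\delta_g\le C\omega$ for each $g$. Summing the coordinates of (4.5) over $M$ gives
$$0\le(\#M)s+\sum_g\alpha_g\delta_g+C\omega .$$
Because all the $\alpha_g$ are positive, the last two bounds imply
$$-(w_*-2)s^+-C\omega\le\delta_g\le C\omega.\tag{4.8}$$

By (4.6)–(4.8) there is $K_1$, depending only on $R_0$, such that $\phi_g\ge s^+-K_1\omega$ and $s(\sigma)\le K_1\omega$. Let $t_0$ be the first time at which the nonincreasing function $s$ is at most $K_1\omega$. Before $t_0$ we have $\phi_g>0$. Hence $\eta_g(t_0)=0$, and (4.8) gives $U_g(t_0)\le C\omega$. It follows that $|\delta_g|+|y-\iota_0z|\le C\omega$ on $[0,t_0]$. On $[t_0,\sigma]$ we have $|s|\le C\omega$. Using (4.6)–(4.8) on this second interval, we conclude that on all of $[0,\sigma]$
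$$|\delta_g|\le C\omega,\qquad|y^-|\le C\omega,\qquad\ell_g(y)\le C\omega\ \text{ whenever }\phi_g=0.\tag{4.9}$$

The flow may still use $g$ slightly at times when $\phi_g>0$. We remove this by a change of time. Since the increments of $(A_g,B_g)$ lie in $\mathcal K_g$, we can write $(A_g,B_g)=F_g(U_g)$, where $F_g$ is defined on $[0,U_g(\sigma)]$, has Lipschitz constant at most $2$, and has increments in $\mathcal K_g$. Extend $F_g$ to $[0,\infty)$, using any generator of $g$ as its slope. Then the functions $F_g(\eta_g)$ form a flow, and by (4.9) its contents $\tilde y$ satisfy $|\tilde y-y|\le C\omega$.

Apply Lemma 3.2 to this flow with $\theta\doteq K_2\omega$, where $K_2$ is large and depends only on $R_0$. Properties 1 and 3 follow from (4.9) and (4.6). If $q$ is not an endpoint of $g$ and $\mu(\tilde y_q)>\theta$ on an interval, then $\ell_g(y)>(K_2-C)\omega$ there. By (4.9), $\phi_g>0$ on this interval, so $\eta_g$ is constant on it. This is property 2. Hence $\Delta(z)\le90K_2\omega$, which completes the proof. ∎

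## 5 The Dichotomy and Three Examples

For an admissible matrix $R$ and $N\ge1$, let
$$R^{(N)}\doteq R\oplus R\oplus R\oplus R\oplus R\oplus I_N .$$
This matrix is admissible, and so Theorem 4.3 of [3] applies to every game for it that has a finite value. Our main result is as follows.

**Theorem 5.1** *Let $R$ be rational and admissible. If $R$ has no positive off-diagonal entry, then the conclusions of Theorem 2.3 hold for every $N$ and every game with matrix $R^{(N)}$ and finite value.*

*If $R$ has a positive off-diagonal entry, then the following hold within the class of control problems with matrix $R^{(N)}$, rational velocities, and finite, Lipschitz continuous value.*

*(a) For each $s\in(0,1)$ there is a problem with $N=10$, and a line segment in the interior of the orthant, along which the derivative of $V$ is not in the fractional Sobolev space $W^{s,1}$. The segment contains a Cantor set of points near which $V$ is not a difference of convex functions.*

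*(b) There are a fixed $N$ and a fixed problem for which the set of rational $x$ with $V(x)\le1$ is undecidable.*

*(c) Given $N$, the velocities, a rational state $x$ and a rational tolerance written in binary, it is PSPACE-hard to compute $V(x)$ to within that tolerance.*

The first assertion is immediate from Theorem 2.3. For the second, suppose that $(\gamma_j)_i>0$ with $i\ne j$. Then the direct sum $R_0$ of five copies of $R$ satisfies Condition 4.1, with $G$ the five copies of $j$ and $M$ the five copies of $i$. Parts (a), (b) and (c) follow by applying Theorem 4.1 to the three recursions below. In the first two we take $\rho=1/2$ and $T=T_0+1$.

**Example 1: A Cantor Set.** Fix a rational $\lambda\in(0,1/2)$. Let $S_1(u)\doteq\lambda u$ and $S_2(u)\doteq1-\lambda+\lambda u$, and let $E\subset[0,1]$ be the Cantor set with $E=S_1(E)\cup S_2(E)$. Take $m=2$, write $z(u)\doteq(u,1-u)$, and let
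$$D_i\doteq\big\{\big(z(S_i(u)),z(u)\big):u=0,1\big\}.$$
Then $\mathcal K_i$ consists of the pairs $\big(tz(S_i(u)),\tfrac t2z(u)\big)$ with $t\ge0$ and $u\in[0,1]$. In particular $z(u)$ has an orbit when $u\in E$.

For a vector $z=(z^1,z^2)$ let $\Psi(z)\doteq\min_{v\in E}|z^1-v\mu(z)|$. This function has Lipschitz constant one, and $\Psi(tz(u))=t\operatorname{dist}(u,E)$ for $t\ge0$. Hence $\Psi(z)\le2\lambda\Psi(z')$ for $(z,z')\in\mathcal K$. Along an $\varepsilon$-chain we therefore have $\Psi(z_l)\le2\lambda\Psi(z_{l+1})+\varepsilon$ and $\Psi(z_n)\le\varepsilon$. Summing the geometric series gives
$$\Delta(z(u))\ge(1-2\lambda)\operatorname{dist}(u,E).$$
By Theorem 4.1, the Lipschitz function $F(u)\doteq V(x(z(u)))-T$ satisfies
$$c'\operatorname{dist}(u,E)\le F(u)\le c''\operatorname{dist}(u,E),\qquad u\in[0,1],$$
for positive constants $c'$ and $c''$.

On each component $I$ of $[0,1]\setminus E$ it follows that $\int_IF'=0$ and $\int_I|F'|\ge c'|I|$. The essential oscillation of $F'$ on $I$ is thus at least $c'$. Every neighborhood of a point of $E$ contains infinitely many components, so $F'$ does not have bounded variation there. Along a line, a difference of convex functions has a derivative of locally bounded variation. Hence $V$ is not such a difference near $x(z(u))$ for any $u\in E$.

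Moreover, since $F'$ has mean zero on $I$,
$$\int_I\int_I\frac{|F'(u)-F'(v)|}{|u-v|^{1+s}}\,dv\,du\ge|I|^{-s}\int_I|F'|\ge c'|I|^{1-s}.$$
For each $n\ge0$ there are $2^n$ components of length $(1-2\lambda)\lambda^n$. The sum over all components diverges if $2\lambda^{1-s}\ge1$, which holds when $\lambda$ is close to $1/2$. This proves (a).

**Example 2: A Counter Machine.** A two counter machine has finitely many lines and two nonnegative integer counters. Each line does one of three things:

- it halts;
- it increments a specified counter and jumps to a specified line;
- it tests a specified counter, jumping to one line if the counter is zero, and otherwise decrementing it and jumping to another.

There is a fixed machine for which the set of configurations from which it eventually halts is undecidable [16, Chapter 14].

Index the coordinates of $\mathbb R^m$ by triples $(l,j,\pm)$, where $l$ is a line and $j\in\{1,2\}$. Write $e^\pm_{l,j}$ for the coordinate vectors. The *code* of the configuration $(l,n_1,n_2)$ is the probability vector
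$$\frac12\sum_{j=1}^2\big[2^{-n_j}e^+_{l,j}+(1-2^{-n_j})e^-_{l,j}\big].$$
Consider a transition from $l$ to $l'$ that concerns counter $j$, and let $j'$ be the other counter. We associate with it the two pairs $(e^\pm_{l,j'},e^\pm_{l',j'})$, together with
$$\begin{array}{ll}
\big(e^+_{l,j},\tfrac12(e^+_{l',j}+e^-_{l',j})\big),\ \big(e^-_{l,j},e^-_{l',j}\big)&\text{for an increment,}\\[1mm]
\big(e^+_{l,j},e^+_{l',j}\big)&\text{for a jump on zero,}\\[1mm]
\big(\tfrac12(e^+_{l,j}+e^-_{l,j}),e^+_{l',j}\big),\ \big(e^-_{l,j},e^-_{l',j}\big)&\text{for a decrement.}
\end{array}$$
The pairs belonging to increments and to jumps on zero form $D_1$. Those belonging to decrements form $D_2$.

Within each $D_i$ the first members of the pairs are linearly independent, so $\mathcal K_i$ is the graph of a linear map on the cone they span. A code at an increment line lies in the cone of $D_1$ only. A code at a test line lies in the cone of $D_1$ exactly when $n_j=0$, and in that of $D_2$ exactly when $2^{-n_j}\le1/2$. A code at a halting line lies in neither. Whenever a code lies in one of the cones, its image is $\rho$ times the code of the next configuration. Hence a code $z$ has an orbit if and only if the machine never halts from that configuration.

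By Lemma 3.1, Theorem 4.1 and radial linearity, $V(x(z)/T)=1$ if the machine never halts, and $V(x(z)/T)>1$ if it does. This proves (b).

**Example 3: A Program With Bounded Memory.** Consider a program with $L$ lines acting on $n$ bits. Each line halts, or flips a specified bit and jumps, or jumps to one of two lines according to the value of a specified bit. Deciding whether such a program halts from a given configuration is PSPACE-complete. Indeed, it can simulate a Turing machine on a tape of given length, with the tape stored in the bits and the state and head position stored in the line number; see [9, Chapter 19] for the completeness of that problem. We may assume that the program contains a test.

Index the coordinates by $(l,j,b)$, where $l$ is a line, $j\le n$ and $b\in\{0,1\}$. The code of $(l,b_1,\dots,b_n)$ is $n^{-1}\sum_je_{(l,j,b_j)}$. With a transition from $l$ to $l'$ we associate all pairs $(e_{(l,j,b)},e_{(l',j,b')})$ such that the transition permits bit $j$ to have the value $b$, and then gives it the value $b'$. Flips and jumps on $0$ form $D_1$, and jumps on $1$ form $D_2$. On $\mathcal K_i$ we have $z'=\rho Q_iz$, where each column of $Q_i$ is zero or a coordinate vector. Take
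$$\bar l\doteq L2^n,\qquad\rho\doteq1-\frac1{2\bar l},$$
so that $\rho^r\ge1/2$ for $r\le\bar l$.

Let $z$ be the code of the initial configuration. If the program does not halt, then $z$ has an orbit. Suppose that it halts. It then does so in fewer than $\bar l$ steps, and we claim that
$$\Delta(z)\ge\frac1{2n\bar l}.\tag{5.1}$$
Otherwise there is an $\varepsilon$-chain $z_0,z_1,\dots$ with $\varepsilon<1/(2n\bar l)$. Let $\hat z_r$ be the code after $r$ steps. Suppose that $z_r$ belongs to the chain and that $|z_r-\rho^r\hat z_r|\le r\varepsilon$, as is true for $r=0$. Then $|z_r|\ge1/2-r\varepsilon>\varepsilon$, so the chain continues. Choose $i$ and $(a,a')\in\mathcal K_i$ with $|a-z_r|+|a'-z_{r+1}|\le\varepsilon$. Since
$$|a-\rho^r\hat z_r|\le(r+1)\varepsilon<\rho^r/n,$$
the vector $a$ is positive on the whole support of $\hat z_r$. This is possible only if the current line does not halt and $D_i$ contains the transition that the program takes. Then $Q_i\hat z_r=\hat z_{r+1}$, and
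$$|z_{r+1}-\rho^{r+1}\hat z_{r+1}|\le|z_{r+1}-a'|+|a-z_r|+r\varepsilon\le(r+1)\varepsilon .$$
By induction the program does not halt in fewer than $\bar l$ steps. This contradiction proves (5.1).

Theorem 4.1 now gives, for every rational $T>T_0$,
$$V(x(z)/T)=1\ \text{ if the program does not halt,}\qquad V(x(z)/T)\ge1+\frac c{2n\bar lT}\ \text{ if it does.}\tag{5.2}$$
With $T=T_0+1$, the data and the gap in (5.2) have binary length polynomial in $L$ and $n$. This proves (c) and completes the proof of Theorem 5.1. ∎

We next show that one positive entry in the whole matrix can be enough, and that the gap in (5.2) can be made large. For rational $\varepsilon$, let $R_\varepsilon$ be the $7\times7$ triangular matrix with columns
$$\gamma_i=e_i-e_6\quad(i\le5),\qquad\gamma_6=e_6+\varepsilon e_7,\qquad\gamma_7=e_7 .$$
When $-1\le\varepsilon\le0$, it describes five queues that feed a sixth, which passes the fraction $|\varepsilon|$ of its output to a seventh.

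**Theorem 5.2** *Fix a rational $\varepsilon$, and consider control problems with matrix $R_\varepsilon\oplus I_N$, rational velocities and finite value. Let $d\doteq N+7$, and let the state $x$ be rational. If $\varepsilon\le0$, then $V(x)$ can be computed exactly in polynomial time. If $\varepsilon>0$, then there is a fixed problem for which it is undecidable whether $V(x)\le1$. Moreover, for $\varepsilon>0$ and with the problem as part of the input, it is PSPACE-hard to distinguish $V(x)=1$ from $V(x)>4^d$, and hence to approximate $V(x)$ within a factor $2^d$.*

**Proof** For $\varepsilon\le0$, use the linear program of Theorem 2.3. For $\varepsilon>0$, let $R_0$ be the matrix on the indices $1,\dots,5,7$ with columns $e_i+\varepsilon e_7$ for $i\le5$, and $e_7$. It has the form (4.1), so $T_0=0$.

Take a problem for $R_0\oplus I_N$ constructed in Theorem 4.1, and insert a sixth coordinate equal to zero in the states and velocities. Since $\gamma_i+\gamma_6=e_i+\varepsilon e_7$ for $i\le5$, each solution of the Skorokhod Problem becomes a solution for $R_\varepsilon\oplus I_N$ on setting $\phi_6\doteq0$ and $\eta_6\doteq\eta_1+\dots+\eta_5$. The two values therefore agree on $\{x_6=0\}$. The velocity $\beta_*$ becomes a negative multiple of $5\gamma_6+\sum_{i\ne6}\gamma_i$, so the new value is finite everywhere by Theorem 2.2.

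Example 2 now gives the undecidability. In Example 3 we may take $T\doteq c\,4^{-d}/(2n\bar l)$, and then (5.2) gives the last assertion. ∎

**Remark** Theorem 5.1 would be false with one copy of $R$ in place of five. Suppose that $\gamma_1=e_1+\varepsilon e_2$ with $\varepsilon>0$, and that $\gamma_i=e_i$ for all other $i$. For a control problem with finite value, $V(x)$ is then the minimum of $\sum_j(t_j+t'_j)$ over nonnegative $t,t',u,u',x'$ such that
$$x'=x+\sum_jt_j\beta_j+u,\qquad x'_1=u_1=0,\qquad0=x'+\sum_jt'_j\beta_j+Ru' .$$
Indeed, any trajectory to the origin gives a feasible point when it is split at the first zero of $\phi_1$. Conversely, given a feasible point, use the input with two linear pieces whose increments are $\sum_jt_j\beta_j$ and $\sum_jt'_j\beta_j$, and whose durations are $\sum_jt_j$ and $\sum_jt'_j$. The reflected path has the same first coordinate, and the same $\eta_1$, as the broken line through $x$, $x'$ and $0$. Its other coordinates are no larger, by the minimality of one dimensional reflection, and so it ends at the origin. Lemma 2.1, with $S$ a single point, approximates each piece by a control, and the remaining error is removed as in Theorem 2.2. We do not know the least number of copies for which Theorem 5.1 holds.
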